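\documentclass{article}
\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\proof}{\noindent {\em Proof.\ \ }}
\newcommand{\qed}{\hfill \mbox{$\Box$}\medskip}
\newcommand{\gacsup}{\textsc{GACSupport}}
\newcommand{\gacisit}{\textsc{IsItGAC}}
\newcommand{\gacwo}{\textsc{NoGACWipeOut}}
\newcommand{\gacmax}{\textsc{maxGAC}}
\newcommand{\gacdom}{\textsc{GACDomain}}
\newcommand{\nvalue}{\texttt{NValue}}
\newcommand{\among}{\texttt{Among}}
\newcommand{\disjoint}{\texttt{Disjoint}}
\newcommand{\supp}{\mathit{supp}}

\title{The Complexity of Maximal Generalised Arc Consistency:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete propagator for a constraint returns the maximal subdomain that is
generalised arc consistent. Bessiere, Hebrard, Hnich and Walsh showed that
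recognising this subdomain is $D^P$-complete when constraints have unbounded
arity and are given by polynomial-time tests. We give a simpler proof. Their
construction superposes two graph colouring problems; ours is the single
Boolean constraint $(A\rightarrow\varphi)\wedge(B\rightarrow\psi)$. The same
constraint shows that their four other questions about propagation are
NP-hard in general. We then carry $D^P$-completeness over to three specific
constraints, namely \nvalue, \disjoint, and \among\ with variable parameters,
with at most three values in each domain.
\end{abstract}

\section{Introduction}

Constraint solvers shorten their search by deleting values that occur in no
solution of some constraint. When exactly these values have been deleted,
what remains is the maximal generalised arc consistent (GAC) subdomain for
that constraint. Bessiere, Hebrard, Hnich and Walsh \cite{bhhw} formulated
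five questions about this process, and showed that all five are intractable
for global constraints in general. Their sharpest general result
\cite[Theorem~1]{bhhw} concerns \gacmax, which asks whether a proposed
subdomain is the maximal GAC one. This question is $D^P$-complete.

Where does the difficulty of the proof lie? A transformation into \gacmax\
must write down the fate of \emph{every} value. If we encode a satisfiable
formula directly, its models may avoid some values, and we have no cheap way
of telling which. In \cite{bhhw} this obstacle is overcome by symmetry. Two
3-colouring problems are placed on one vertex set, each vertex receives six
values, and each pair of vertices receives one of four binary relations. As
colours can be permuted, the values belonging to one graph survive or
disappear together.

We avoid the obstacle instead. We put each of two formulas behind its own
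switch. With both switches off the constraint accepts everything, so all
values but two have a support for free. The two remaining values are the
``on'' positions, and each has a support exactly when its formula is
satisfiable. This is the whole hardness argument. It involves no graphs, no
symmetry and no case analysis over relations. It also does without the
NP-completeness of 3-colouring. The only result it cites is Cook's theorem,
and even that can be dropped when constraints are given as programs. The
switch itself is not new: a single one appears in
\cite[Observation~1]{bhhw}, where it is used for a different question.

Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:gac} proves
the theorem, including membership in $D^P$, and treats the other four
questions. Section~\ref{sec:using}, on which the main proof does not depend,
applies the construction to specific constraints. Earlier work is discussed
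in Section~\ref{sec:related}, and we conclude in Section~\ref{sec:conc}.

\section{Theoretical Background}\label{sec:back}

We work in the setting of \cite{bhhw}. A \emph{constraint} $C$ has a
non-empty scope $var(C)$ and a test $f_C$ that accepts or rejects each
assignment to these variables. The test can be evaluated in time polynomial
in the size of the instance. A Boolean formula is one example. A
\emph{constraint type}, such as \nvalue, is a family of constraints with a
common definition.

A \emph{domain} $D$ lists a finite set $D(X)$ for each $X\in var(C)$. We
identify $D$ with the set of pairs $(X,v)$ such that $v\in D(X)$, and call
these pairs its \emph{values}. An assignment is likewise a set of pairs, one
for each variable. A \emph{solution in $D$} is an assignment $t\subseteq D$
accepted by $f_C$. It is a \emph{support} for each value it contains. We put
\[
 \supp(C,D)=\bigcup\,\{t \mid t \mbox{ is a solution of $C$ in } D\}.
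\]
The domain $D$ is \emph{generalised arc consistent} if all its values have a
support, that is, if $\supp(C,D)=D$.

A \emph{transformation} is a polynomial-time many-one reduction, and
completeness always refers to transformations. A problem that is not a
decision problem is called NP-hard if an NP-complete problem can be solved in
polynomial time with one call to it. The class $D^P$ consists of the
languages $L_1\setminus L_2$ with $L_1,L_2\in$ NP \cite{py}. Cook's theorem
\cite{cook,gj} states that for each $L\in$ NP, an input $x$ can be turned in
polynomial time into a formula in conjunctive normal form (CNF) that is
satisfiable iff $x\in L$. The formula can be taken to have three literals per
clause (3CNF); we use this refinement only in Section~\ref{sec:using}.

\section{Complexity of Generalised Arc Consistency}\label{sec:gac}

\subsection{Questions about GAC}

The central question is the following.
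\begin{quote}
\gacmax\\
\textbf{Instance.} A constraint $C$ and domains $D\subseteq D_0$ on $var(C)$\\
\textbf{Question.} Is $D$ GAC, while no $D'$ with
$D\subset D'\subseteq D_0$ is GAC?
\end{quote}
Here $\subset$ is strict inclusion. The other four questions of \cite{bhhw}
are:
\begin{quote}
\gacsup$[C,D,X,v]$: has $(X,v)$ a support in $D$?\\
\gacisit$[C,D]$: is $D$ GAC?\\
\gacwo$[C,D]$: has $D$ a non-empty GAC subdomain?\\
\gacdom$[C,D]$: output the maximal GAC subdomain of $D$.
\end{quote}
We write \gacmax$(\mathcal{C})$, and so on, for the restriction to
constraints of type $\mathcal{C}$. We need one standard fact.

\begin{lemma}\label{lem:max}
The only maximal GAC subdomain of $D_0$ is $S=\supp(C,D_0)$.
\end{lemma}

\proof
A subdomain of $D_0$ is GAC iff it is a union of solutions in $D_0$, and $S$
is the union of all of them.
\qed

\subsection{Intractability of maximality}

\begin{theorem}[\cite{bhhw}]\label{theo:main}
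\gacmax\ is $D^P$-complete.
\end{theorem}

\proof
By Lemma~\ref{lem:max}, the question is whether $D=S$, where
$S=\supp(C,D_0)$. One support for each value of $D$ certifies $D\subseteq S$.
One solution in $D_0$ that uses a value outside $D$ certifies
$S\not\subseteq D$. Both certificates can be checked in polynomial time, so
\gacmax\ is in $D^P$.

For hardness, let $L_1,L_2\in$ NP. From an input $x$, Cook's theorem gives
formulas $\varphi$ and $\psi$ that are satisfiable iff $x\in L_1$ and
$x\in L_2$ respectively. Add two new variables $A$ and $B$, let $D_0$ give
every variable the domain $\{0,1\}$, and put
\begin{equation}\label{eq:main}
 f_C=(A\rightarrow\varphi)\wedge(B\rightarrow\psi),
 \qquad D=D_0\setminus\{(B,1)\}.
\end{equation}
Every assignment with $A=B=0$ is a solution, so $S$ contains all values
except possibly $(A,1)$ and $(B,1)$. A solution with $A=1$ satisfies
$\varphi$, and a model of $\varphi$ extends to a solution with $A=1$ and
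$B=0$. Thus $(A,1)\in S$ iff $\varphi$ is satisfiable. Likewise,
$(B,1)\in S$ iff $\psi$ is satisfiable. Hence $D=S$ iff
$x\in L_1\setminus L_2$.
\qed

The constraint in (\ref{eq:main}) can be written in CNF by adding $\neg A$ to
each clause of $\varphi$ and $\neg B$ to each clause of $\psi$. The theorem
therefore holds even for CNF constraints on Boolean variables, with $D$ and
$D_0$ differing in a single value.

Cook's theorem serves only to present the constraint as a formula. Suppose a
test may be given as a program with a time bound written in unary. Choose
verifiers for $L_1$ and $L_2$ whose certificates are padded to a common
length $n$, polynomial in $|x|$. Let $\varphi(W_1,\ldots,W_n)$ be the test
``the first verifier accepts $x$ with certificate $W_1\ldots W_n$'', and let
$\psi$ be the same test for the second verifier. The proof then goes through
unchanged, from the definitions alone.

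\subsection{Intractability of the other questions}

No further construction is needed for the remaining questions.

\begin{corollary}[\cite{bhhw}]\label{cor:others}
\gacsup, \gacisit\ and \gacwo\ are NP-complete, and \gacdom\ is NP-hard.
\end{corollary}

\proof
By Lemma~\ref{lem:max}, \gacdom$[C,D]$ outputs $\supp(C,D)$, and
\gacwo$[C,D]$ asks whether there is a solution in $D$. The three decision
problems are thus in NP, with at most one solution per value as certificate.

Given a formula $\varphi$, take $C$ and $D$ from (\ref{eq:main}) with any
$\psi$. In $D$ we have $B=0$, so $\supp(C,D)$ equals $D$ if $\varphi$ is
satisfiable and $D\setminus\{(A,1)\}$ otherwise. Each of \gacsup$[C,D,A,1]$,
\gacisit$[C,D]$ and \gacwo$[C,D\setminus\{(A,0)\}]$ therefore answers ``yes''
iff $\varphi$ is satisfiable, and \gacdom$[C,D]$ returns $D$ in just the same
case.
\qed

\section{Using the Construction}\label{sec:using}

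The hard instances of \cite{bhhw} have a feature that their theorem does not
mention: they are conjunctions of binary constraints, with six values per
variable. We now recover this feature with three values per variable. In
doing so we settle \gacmax\ and \gacisit\ for three specific constraints. As
noted in \cite[Section~4]{bhhw}, the dependencies established there do not
carry hardness from \gacwo\ to these two questions.

The constraint $\nvalue([X_1,\ldots,X_n],N)$ holds when the $X_i$ take
exactly $N$ distinct values. The constraint
$\among(N,[Y_1,\ldots,Y_m],[X_1,\ldots,X_n])$ holds when exactly $N$ of the
$Y_j$ are equal to some $X_i$; we consider the version in which the
parameters $X_i$ are variables. The constraint
$\disjoint([X_1,\ldots,X_n],[Y_1,\ldots,Y_m])$ holds when $X_i\neq Y_j$ for
all $i$ and $j$.

We first shorten the clauses of (\ref{eq:main}) by the usual splitting
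\cite{gj}. Call a literal \emph{possible} for a formula if some model makes
it true.

\begin{lemma}\label{lem:split}
From 3CNF formulas $\varphi$ and $\psi$ we can build in polynomial time a
3CNF formula $\theta$, in which two variables $A$ and $B$ occur only negated,
such that $A$ is possible iff $\varphi$ is satisfiable, $B$ is possible iff
$\psi$ is satisfiable, and all other literals are possible.
\end{lemma}

\proof
For each clause $c=l_1\vee l_2\vee l_3$ of $\varphi$, take a new variable
$Z_c$ and the clauses $\neg A\vee l_1\vee Z_c$ and
$\neg Z_c\vee l_2\vee l_3$. Do the same for $\psi$, with further new
variables and with $B$ in place of $A$. An assignment to the variables of
(\ref{eq:main}) extends to a model of $\theta$ iff it satisfies $f_C$. For
literals on those variables, the claim therefore follows from the proof of
Theorem~\ref{theo:main}.

Any assignment in which $A$, $B$ and all the $Z$ variables are $0$ is a model
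of $\theta$, so $\neg Z_c$ is possible. Choose such an assignment that makes
the literal $l_2$ of $c$ true. It remains a model when $Z_c$ is changed to
$1$, so $Z_c$ is possible too.
\qed

We now apply to $\theta$ the encodings of clauses used in
\cite[Theorems~2, 4 and~8]{bhhw}.

\begin{theorem}\label{theo:specific}
Let $\mathcal{C}$ be \nvalue, \disjoint, or \among\ with variable parameters.
Then \gacmax$(\mathcal{C})$ is $D^P$-complete and \gacisit$(\mathcal{C})$ is
NP-complete, even if every variable has at most three values.
\end{theorem}

\proof
Membership was shown in Section~\ref{sec:gac}. Given 3CNF formulas $\varphi$
and $\psi$, let $\theta$ be as in Lemma~\ref{lem:split}, with variables
$V_1=A,V_2=B,V_3,\ldots,V_n$ and clauses $c_1,\ldots,c_m$. We use literals as
domain elements. Put $D_0(X_i)=\{V_i,\neg V_i\}$, and let $D_0(Y_j)$ be the
set of literals of $c_j$. Consider the condition
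\[
 \mbox{every $Y_j$ is equal to some $X_i$.} \tag{$*$}
\]
It holds iff the $X_i$ list the true literals of a model of $\theta$ and each
$Y_j$ is a literal of $c_j$ that is true in this model. So a value $(X_i,l)$
or $(Y_j,l)$ has a support on $(*)$ iff $l$ is possible. By
Lemma~\ref{lem:split}, $(X_1,A)$ has a support iff $\varphi$ is satisfiable,
$(X_2,B)$ has one iff $\psi$ is satisfiable, and every other value has one.
Hence $D_0\setminus\{(X_2,B)\}$ is the maximal GAC subdomain iff $\varphi$ is
satisfiable and $\psi$ is not. This gives $D^P$-hardness as in
Theorem~\ref{theo:main}. Taking $\psi=\varphi$, the domain $D_0$ is GAC iff
$\varphi$ is satisfiable, which gives NP-hardness of \gacisit.

It remains to express $(*)$ in each type. The $X_i$ always take $n$ distinct
values, so $(*)$ is $\nvalue([X_1,\ldots,X_n,Y_1,\ldots,Y_m],N)$ with
$D_0(N)=\{n\}$. It is also $\among(N,[Y_1,\ldots,Y_m],[X_1,\ldots,X_n])$ with
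$D_0(N)=\{m\}$. In both cases the one value of $N$ has a support, because
$\theta$ has a model. Finally, rename each value $(X_i,l)$ as $(X_i,\neg l)$,
so that the $X_i$ list the false literals. This turns $(*)$ into
$\disjoint([X_1,\ldots,X_n],[Y_1,\ldots,Y_m])$.
\qed

Since \disjoint\ is a conjunction of binary constraints, \gacmax\ is
$D^P$-complete for such conjunctions with three values per variable. Unless
P${}={}$NP, three cannot be lowered to two. With two values per variable, a
conjunction of binary constraints is a CNF formula with at most two literals
per clause. Satisfiability of such formulas is polynomial \cite{apt}, so
$\supp(C,D_0)$ can be computed value by value.

\section{Related Work}\label{sec:related}

Theorem~\ref{theo:main} and the intractability results of
Corollary~\ref{cor:others} are due to Bessiere, Hebrard, Hnich and Walsh
\cite{bhhw}; see also their conference papers \cite{bhhwaaai,bhhwcp}. Their
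colouring argument is the only earlier proof of Theorem~\ref{theo:main} that
we know. It establishes hardness and leaves membership in $D^P$ to the
reader.

The ingredients of our proof are all familiar. The constraint
$X\rightarrow\varphi$ is used in \cite[Observation~1]{bhhw} to show that
\gacsup\ is NP-complete. Variables that switch clauses on and off are also
standard in incremental satisfiability solving \cite{es}. Pairing a
satisfiable formula with an unsatisfiable one goes back to Papadimitriou and
Yannakakis \cite{py}, and Lemma~\ref{lem:max} is folklore. What we add is the
observation that two independent switches supply all the incidental supports
that \gacmax\ demands, so that no symmetric problem is needed.

Neighbouring questions have been studied in several settings. Cosmadakis
\cite{cosmadakis} proved that checking the result of a project-join query is
$D^P$-complete. Jonsson and Krokhin \cite{jk} studied the recognition of
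frozen variables, which take the same value in all solutions, and found large
classes of $D^P$-complete cases. Kilby, Slaney, Thi\'ebaux and Walsh
\cite{kstw} showed that the backbone of a formula is hard even to
approximate. Gottlob \cite{gottlob} proved hardness results for minimal
networks, in which every permitted tuple extends to a solution. Like the
colouring argument, his main construction obtains its supports from symmetry.
None of these four results is used above.

\section{Conclusions}\label{sec:conc}

We have reproved the $D^P$-completeness of \gacmax\ using one Boolean
constraint with two switches. The same constraint shows that the other four
questions about GAC are intractable in general. After its clauses are split,
it also shows that \gacmax\ is $D^P$-complete and \gacisit\ is NP-complete
for \nvalue, \disjoint, and \among\ with variable parameters, on domains of
at most three values. It would be interesting to know for which other global
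constraints these two questions can be settled in the same way.

\end{document}
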